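# The Price of Local Posteriors: Tight Worst-Case Bounds for Imagination in Multi-Agent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent world models such as MA-JEPA imagine a transition by passing the output of a deterministic joint predictor through independent local posteriors. Such a model cannot correlate the agents' next latents, but its encoders might learn latents that need little correlation. We determine how far this can go. Suppose that $N$ agents each observe $B$ bits per frame, the predictor is called $K$ times per frame, and each agent's latents must retain a fixed fraction of its new information within $D$ frames. The optimal worst-case Kullback–Leibler error per frame is $\Theta(NB/(KD))$ over all environments. It is $\Theta(NB/(KD^{3/2}))$ over environments whose noise entropies do not depend on the history, a class that includes arbitrary nonlinear controlled dynamics with i.i.d. additive noise. The upper bounds hold for every policy and are attained by predicting mean embeddings. The lower bounds hold for all local encoders and all predictors, provided the stated rate exceeds a constant multiple of $B+K\log(2NBD)$. The results are information-theoretic and place no limit on latent size or computation.

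## 1 Introduction

A world model lets a policy learn from imagined trajectories (Hafner et al., 2020). For a team, these trajectories must reproduce the dependence between the agents' observations, because that dependence is what allows agents to coordinate without communicating.

Decentralized execution makes this difficult. In MA-JEPA (Kaplowitz et al., 2026), each agent draws its latent from a local posterior. During imagination, a joint predictor supplies each posterior with a predicted embedding, so the actor's state is built by the same mechanism in training and execution. The imagined latents are then conditionally independent given the joint history. If two agents watch one opponent make a random move, the model can show them two different moves. The joint-law consistency theorem of Kaplowitz et al. covers empirical and autoregressive models of the whole successor, and so does not apply to this sampler. Shmueli and Shperberg (2026) observe that, for fixed latents, independent sampling leaves an error that exact per-agent predictions cannot remove.

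However, the latents are learned. A centralized encoder could remove the error by placing the whole joint observation in one latent. Local encoders cannot do this, but they can add noise, discard information, postpone it, or mix observations from different frames. The predictor can also be called several times per frame. We ask how accurate imagination can become when all of these choices are optimized.

We prove the following results.

1. **An upper bound for mean-embedding prediction.** The error is controlled by the *spread* $w$, which measures uncertainty about how much new information an agent receives in $D$ frames. For $w\ge B\sqrt D$, we construct lossless local encoders with error $O(Nw/(KD^2))$ per frame under every policy.
2. **A matching lower bound for all local representations.** For spreads between order $B\sqrt D$ and order $BD$, some environment forces error $\Omega(Nw/(KD^2))$, whenever this exceeds a constant multiple of $B+K\log(2NBD)$. The encoders may be nonlinear, stochastic, and tailored to the environment. They need only retain a fixed fraction of their information.

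For example, take binary observations, one call per frame, and a target error of one bit per frame. Up to logarithmic factors, the worst-case window needed is $N$ frames in general and $N^{2/3}$ frames when the noise entropies are constant.

## 2 Preliminaries

### 2.1 Multi-Agent Environments

At frame $t$, the $N\ge2$ agents choose a joint action $a_t$ from finite sets. The environment then draws $o_t=(o_t^1,\ldots,o_t^N)$, with $o_t^i\in\{0,1\}^B$, from a kernel $P(\cdot\mid o_{<t},a_{\le t})$. Every decentralized partially observable Markov decision process (Dec-POMDP) with these alphabets has this form once its state is integrated out.

Superscripts index agents, and $o_t^{<i}=(o_t^1,\ldots,o_t^{i-1})$. Logarithms have base two. The letter $C$ denotes absolute constants that may change between occurrences. The positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

An environment has **constant entropy** if there are numbers $b_1,\ldots,b_N$ such that $H(o_t^i\mid o_t^{<i})=b_i$ under $P(\cdot\mid o_{<t},a_{\le t})$ for every reachable history. One example is
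$$
o_t=\Phi_t(o_{<t},a_{\le t})+\xi_t \pmod{2^B},
$$
where $\Phi_t$ is arbitrary and the vectors $\xi_t$ are i.i.d. over time. The components of $\xi_t$ may have any dependence across agents.

### 2.2 Local Posteriors and Joint Imagination

**Local encoders.** Each observation is followed by $K$ calls, so call $\sigma$ belongs to frame $t=\lceil\sigma/K\rceil$. At that call, agent $i$ computes a finite-valued latent $z_\sigma^i$ from $(o^i_{\le t},a^i_{\le t})$ and private randomness. A policy $\pi$ chooses each agent's action from its earlier latents and actions.

The encoders are **lossless with window $D$** if $o_t^i$ is a function of $z^i_{\le K(t+D-1)}$. Thus $D=1$ allows no delay. More generally, they **retain a fraction $\kappa\in(0,1]$ with window $D$** if, for every policy, agent, and frame,
$$
H\big(o_t^i\mid o^i_{<t},a^i_{\le t},z^i_{\le K(t+D-1)}\big)\le(1-\kappa)\,H\big(o_t^i\mid o^i_{<t},a^i_{\le t}\big).
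$$
Some such condition is necessary, since constant latents can be imagined perfectly.

**Imagination.** A predictor $Q$ generates $z_\sigma$ from a product law $\prod_iQ^i_\sigma(\cdot\mid z_{<\sigma},a_{\le t})$. Each factor may depend on the entire joint history. The latent transition of MA-JEPA has this form with $K=1$.

Let $P_T^\pi$ and $Q_T^\pi$ be the real and imagined laws of the latents and actions over $T$ frames. The **imagination error** is
$$
\mathcal E^\pi=\limsup_{T\to\infty}\tfrac1T D_{\mathrm{KL}}(P_T^\pi\Vert Q_T^\pi).
$$
Consider rollouts of $n$ frames started from real histories of $\pi$. By Pinsker's inequality, their long-run average error in the expectation of any $[0,1]$-valued function of latents and actions is at most $\sqrt{n\mathcal E^\pi}$.

**Mean-embedding prediction.** Write $\mathrm{TC}(z\mid V)=\sum_iH(z^i\mid V)-H(z\mid V)\ge0$ for total correlation. The chain rule gives
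$$
D_{\mathrm{KL}}(P_T^\pi\Vert Q_T^\pi)\ge\sum_{\sigma\le KT}\mathrm{TC}(z_\sigma\mid z_{<\sigma},a_{\le t}),\tag{1}
$$
with equality when each $Q^i_\sigma$ is the true conditional marginal. These marginals do not depend on $\pi$, because policies use only variables in the conditioning.

A shared posterior attains this equality. Let the embedding $e_\sigma^i$ be the probability vector of $z_\sigma^i$ given agent $i$'s observations, actions, and earlier latents. Let the posterior sample from whichever probability vector it receives. The squared-error optimal prediction $\widehat e_\sigma^i=\mathbb E[e_\sigma^i\mid z_{<\sigma},a_{\le t}]$ is then the required marginal. We call this the **mean-embedding predictor**.

## 3 Related Work

### 3.1 Joint-Embedding and Multi-Agent World Models

Klindt et al. (2026) prove that joint-embedding learning identifies Gaussian latent states, and Kaplowitz et al. (2026) extend their argument to joint actions with a centralized encoder. Wang et al. (2026) stress that a predicted conditional mean is not a transition law. The closest multi-agent result is Proposition 4.2 of Shmueli and Shperberg (2026). It isolates the dependence error of models that sample agents independently, including MAMBA (Egorov and Shpilman, 2022). We minimize the Kullback–Leibler version of this error over all local representations.

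### 3.2 Parallel Sampling and Distributed Coding

Masked diffusion models also sample from products of conditional marginals. Li and Cai (2025) bound their error by an information term divided by the number of rounds. Chen et al. (2025) and Lavenant and Zanella (2025) optimize the unmasking schedule. Applied to blocks of observations, unmasking already gives the rate $O(NB/(KD))$, and our upper bound uses the same kind of telescoping argument. Our improvement is the dependence on the spread, which saves a factor $\sqrt D$ at constant entropy. The lower bounds in those works concern unmasking, whereas ours covers arbitrary local encoders.

Anari et al. (2024) use random affine codes to prove lower bounds for centralized parallel sampling from a counting oracle. Our hard environment also uses random parity constraints, with a causal structure resembling sequential random binning (Draper et al., 2014).

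Our encoders rest on two classical facts. Short distributed hashes are nearly independent (Impagliazzo et al., 1989; Yassaee et al., 2014), and long ones determine the sources (Slepian and Wolf, 1973). Hayashi (2008) studies the second-order gap between these regimes for one source. Tracking the entropy of one additional bit follows the extrinsic-information method of coding theory (Méasson et al., 2008).

## 4 Theoretical Results

**Surprisal spread.** Fix an interval $\mathcal I$ of at most $D$ frames, a reachable history before it, and the actions during it. The surprisal of agent $i$ is
$$
\imath_i=-\sum_{t\in\mathcal I}\log P(o_t^i\mid o_{<t},o_t^{<i},a_{\le t}).
$$
The environment has **spread at most $w$** at window $D$ if, for each such interval, there are numbers $c_i(\mathcal I)\in[0,|\mathcal I|B]$, independent of the history and actions, such that
$$
\mathbb E\exp\big(|\imath_i-c_i(\mathcal I)|/w\big)\le2\qquad\text{for all }i.
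$$

**Lemma 1 (Spread).** *Every environment has spread at most $CBD$. Every constant-entropy environment has spread at most $CB\sqrt D$.*

**Theorem 2 (Achievable error).** *Suppose the spread at window $D$ is at most $w$, where $w\ge B\sqrt D$. There are local encoders, lossless with window $D$, for which the mean-embedding predictor satisfies*
$$
\mathcal E^\pi\le C\,\frac{Nw}{KD^2}\qquad\text{for every policy }\pi.
$$
*The encoders depend on the environment's kernel only through $w$ and the numbers $c_i(\mathcal I)$.*

**Theorem 3 (Unavoidable error).** *Let $\kappa\in(0,1]$, $L\in\{1,\ldots,D\}$, and $w=B\sqrt{DL}$. Assume*
$$
\frac{Nw}{KD^2}\ge C_\kappa\big(B+K\log(2NBD)\big).\tag{2}
$$
*There is a finite Dec-POMDP with spread at most $Cw$ and at most $2^{4B}$ actions per agent that has the following property. For all local encoders retaining a fraction $\kappa$ with window $D$, and for every predictor, the uniformly random policy has*
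$$
\mathcal E^\pi\ge c_\kappa\,\frac{Nw}{KD^2}.
$$
*When $L=1$, this environment has constant entropy.*

For a class of environments, define
$$
\mathcal E^\star=\sup_{\text{environment}}\ \inf_{\text{encoders},\,Q}\ \sup_\pi\ \mathcal E^\pi,
$$
where the encoders retain a fraction $\kappa$ with window $D$. Combining Lemma 1 and Theorem 2 with the cases $L=D$ and $L=1$ of Theorem 3 gives the two rates.

**Corollary 4 (The price of local posteriors).** *Let $\gamma=1$ for the class of all environments and $\gamma=3/2$ for the constant-entropy class. Then*
$$
c_\kappa\frac{NB}{KD^\gamma}\le\mathcal E^\star\le C\frac{NB}{KD^\gamma}.
$$
*The upper bound always holds. The lower bound holds when $NB/(KD^\gamma)\ge C_\kappa(B+K\log(2NBD))$.*

Take $B=K=1$ and fix $\kappa$. The smallest window giving $\mathcal E^\star\le1$ then lies between order $(N/\log N)^{1/\gamma}$ and order $N^{1/\gamma}$.

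## 5 Method

### 5.1 Local Hashing Encoders

**Blocks.** Set $n=\lceil D/2\rceil$, $\ell=nB$, and $R=Kn$. Divide time into blocks of $n$ frames. A block ending at frame $t$ is encoded during the $R$ calls of frames $t,\ldots,t+n-1$. These periods are disjoint, and earlier calls are blank. Each observation will be disclosed within $2n-1\le D$ frames. If $R=1$, agents emit their observations directly. Assume from now on that $R\ge2$.

**Random parities.** Agent $i$ appends $\lceil\ell-c_i\rceil$ private fair bits to its block. The result $X^i$ has at most $2\ell$ bits, and its surprisal is concentrated near $\ell$. The agent then runs a sequence of independent *ticks*. At each tick, with probability $p=1/R$, it records a uniformly random binary vector and the inner product of that vector with $X^i$ modulo two. Otherwise it records a blank.

**Release schedule.** Put $R'=\lfloor R/2\rfloor$. For integers $|k|<R'$, define
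$$
x_k=\frac{wk}{R'-|k|},\qquad j_k=\max\big\{0,\lfloor(\ell+x_k)/p\rfloor\big\}.
$$
Taking $k$ in increasing order, one call releases all unreleased records through tick $j_k$. A final call releases $X^i$. Any remaining call is blank.

Early parities are nearly independent, and late parities are nearly determined by the joint history. Independent sampling handles both regimes well. The transition between them is uncertain by about $Nw$ bits in total, and the schedule concentrates its calls there. It overshoots by about $Nw/R$ bits once every $n$ frames.

### 5.2 A Hard Environment

**Agents.** There are $\lfloor N/2\rfloor$ *observers*, each with a single action. Their observations, listed in agent order, form a vector $o_t$ of $F=\lfloor N/2\rfloor B$ bits. The other agents are *controllers*, each with a constant observation and $4B$ action bits.

Identify $\mathbb F_2^F$ with the field $\mathbb F_{2^F}$. Disjoint bits of the joint action specify $g_t,\omega_t,v_t\in\mathbb F_{2^F}$ and a binary lower-triangular Toeplitz matrix $A_t$ with unit diagonal.

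**Noise.** Put $J=\lfloor\kappa F/4\rfloor$. At the start of each epoch of $L$ frames, the environment independently draws $j\in\{1,\ldots,J-1\}$ with probability $\frac2J\sin^2(\pi j/J)$. It sets $m_t=F-J-j$ throughout that epoch. The noise $\xi_t$ consists of $F-m_t$ fresh fair bits followed by $m_t$ zeros.

**Dynamics.** With $o_u=0$ for $u\le0$, the observation $o_t$ is the unique solution of
$$
y_t:=A_to_t+g_t\sum_{k=1}^{D-1}\omega_t^k\,o_{t-k}=v_t+\xi_t.\tag{3}
$$
The last $D$ observations, the value $m_t$, and an epoch counter form a finite state.

Under random actions, each observer sees fair bits, while the joint action gives the predictor $m_t$ parity checks on them. The encoders do not know $m_t$. They therefore tend to release more than is needed at the call where a frame becomes jointly decodable. The surplus is dependence between agents within that call.

## 6 Conclusion and Future Work

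In the range (2), we determined the worst-case imagination error of independent local posteriors up to constants. Mean-embedding prediction attains the optimum, so a different training loss cannot improve it. Discarding a fixed fraction of the information changes only the constant. The worst-case rate is governed by uncertainty about how much new information arrives. Beating it at the same window, call budget, and retention requires a different architecture, such as a shared random variable in the joint predictor.

These results have limits. Our encoders use large latents, and their predictor need not be efficiently computable or learnable. The hard environment is algebraic and depends on the parameters. Its lower bound concerns log-loss and does not by itself bound the regret of a learned policy. Efficient constructions, lower bounds on regret, and the exact rate outside (2) remain open.

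## Appendix A: Proofs of Theoretical Results

An expression $P(U\mid V)$ denotes the conditional probability of the realized value of $U$. We repeatedly use that $\mathbb E[1/P(U\mid V)]$ is at most the number of possible values of $U$ given $V$.

### A.1 Proof of Lemma 1

Fix an interval, an earlier history, and the actions. Write $x=(x^1,\ldots,x^N)$ for the observations in the interval and $p_i(x)=2^{-\imath_i(x)}$. Choose conditional laws arbitrarily on null histories. Then $P(x)=\prod_ip_i(x)$. Summing out variables in reverse order of $(t,i)$ gives, for every set $S$ of agents and every $x^S$,
$$
\sum_{x^{S^c}}\ \prod_{i\notin S}p_i(x)=1.\tag{4}
$$
Put $u=|\mathcal I|B$. Taking $S=\{i\}$ gives $\mathbb E\,2^{\imath_i}\le2^u$. Since $\imath_i\ge0$, every $c\in[0,u]$ satisfies
$$
\Pr(|\imath_i-c|>u+y)\le2^{-y}\qquad(y\ge0).\tag{5}
$$
This proves the first claim.

A centered variable with the tail (5), where $u\ge1$, has moment generating function at most $e^{Cs^2u^2}$ for $|s|\le1/(Cu)$. Multiplying these bounds shows that a sum $W$ of $k$ martingale differences with these conditional tails satisfies
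$$
\mathbb E\exp\big(|W|/(Cu\sqrt k)\big)\le2.\tag{6}
$$
At constant entropy, the one-frame surprisals minus $b_i$ are such differences with $u=B$. This proves the second claim. ∎

### A.2 Proof of Theorem 2

If $R=1$, then $K=1$ and $D\le2$, and the trivial bound $NB$ suffices. Assume $R\ge2$.

*Reduction to one block.* Condition on all latents and actions preceding the first call of a block's period. They determine all earlier blocks, and none was computed from the current block. The current block therefore follows the environment kernels with fixed actions, as in the definition of spread. Later actions depend only on latents and earlier actions, so they reveal nothing further about it. By the equality case of (1), it suffices to bound the sum of total correlations over the period by $CNw/R$. Dividing by $n$ then gives the theorem.

Include the padding in $p_i$ and $\imath_i$. Equation (4) still holds, and
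$$
\mathbb E\,e^{|\imath_i-\ell|/w}\le2e,\qquad \ell\le w^2,\qquad\ell\le w\sqrt R.\tag{7}
$$
Call the coins and random vectors of the ticks their *seeds*. Seeds are independent of one another and of $X$, so their entropies cancel in each total correlation. All entropies below are conditional on the seeds.

*A random threshold.* Let $V_j^i$ be agent $i$'s parity or blank at tick $j$. Put $f_j=H(V_j\mid V_{<j})$ and $f_0=Np$. For $j\ge1$, exchangeability of the ticks gives
$$
H(V_{j+1}^i\mid V_{\le j})\le H(V_{j+1}^i\mid V_{<j},V_j^{<i})=H(V_j^i\mid V_{<j},V_j^{<i}).
$$
Summing over $i$ yields
$$
f_{j+1}\le\sum_iH(V^i_{j+1}\mid V_{\le j})\le f_j,\tag{8}
$$
which also holds for $j=0$. Since $\sum_{j\ge1}f_j\le H(X)$, we can define a positive integer random variable $\tau$ by $\Pr(\tau>j)=f_j/(Np)$.

By (8) and subadditivity, a call releasing ticks $j+1,\ldots,j'$ has total correlation at most
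$$
(j'-j)(f_j-f_{j'})=Np(j'-j)\Pr(j<\tau\le j').\tag{9}
$$
For the final call, note that $2\ell+1$ fresh parity vectors have full rank with probability at least $1/2$. Hence
$$
H(X^i\mid V_{\le j})\le\frac{2(2\ell+1)}p\,H(V^i_{j+1}\mid V_{\le j}).
$$
By (8), releasing $X$ after tick $j$ costs at most
$$
6N\ell\Pr(\tau>j).\tag{10}
$$

*Concentration of the threshold.* Fix $j\ge0$. Let $r_i\sim\mathrm{Bin}(j,p)$ count agent $i$'s parities through tick $j$, and put $d_i=r_i-\imath_i$. For a set $S$ of agents, define $\rho_S=P(X^S)/\prod_{i\in S}p_i(X)$. Equation (4) gives $\mathbb E\rho_S\le1$.

Two distinct inputs agree on $r_i$ random parities with probability $2^{-r_i}$. Compare $X$ with an independent copy and split according to the set $S$ of agents on which they agree. Jensen's inequality over the parity vectors gives
$$
Npj-H(V_{\le j})\le\mathbb E\log\sum_S2^{\sum_{i\in S}d_i}\rho_S.\tag{11}
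$$
Subtracting $\mathbb E\sum_id_i=Npj-H(X)$ from both sides gives
$$
H(X\mid V_{\le j})\le\mathbb E\log\sum_S2^{-\sum_{i\notin S}d_i}\rho_S.\tag{12}
$$
For $g\ge0$, we have $\sum_{i\in S}d_i\le-g|S|+\sum_i(d_i+g)_+$. By Jensen's inequality, the right side of (11) is therefore at most
$$
\sum_i\mathbb E(d_i+g)_++N\log(1+2^{-g}).\tag{13}
$$
The right side of (12) has the same bound with $-d_i$ in place of $d_i$.

Put $x=|pj-\ell|$, $g=x/2$, and $\eta_i=(r_i-pj)-(\imath_i-\ell)$. The binomial moment generating function gives
$$
\mathbb E\,e^{|r_i-pj|/(4w)}\le2e^{pj/(16w^2)}\le Ce^{x/(16w)}.
$$
Using independence, (7), and $y_+\le4we^{y/(4w)}$, we obtain
$$
\mathbb E(|\eta_i|-x/2)_+\le Cwe^{-x/(16w)}.
$$
If $pj\le\ell$, then $d_i+g=\eta_i-x/2$. If $pj\ge\ell$, then $-d_i+g=-\eta_i-x/2$. Thus (11) in the first case, and (12) in the second, is at most $CNwe^{-x/(16w)}$.

By the definition of $\tau$,
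$$
Npj-H(V_{\le j})\ge N\,\mathbb E(pj-p\tau)_+,\qquad
H(X\mid V_{\le j})\ge\sum_{k>j}f_k=N\,\mathbb E(p\tau-pj-p)_+.
$$
For $y\ge3w$, apply Markov's inequality with $pj\in[\ell-y+w,\ell-y+2w]$ for the lower tail, and with $pj\in[\ell+y-3w,\ell+y-2w]$ for the upper tail. The lower tail is empty if $y>\ell$. After enlarging $C$, we have
$$
\Pr(|p\tau-\ell|\ge y)\le Ce^{-y/(16w)}\qquad(y\ge0).\tag{14}
$$

*Summing the costs.* The schedule satisfies
$$
x_{k+1}-x_k\le\frac{2w}{R'}\Big(1+\frac{\min(|x_k|,|x_{k+1}|)}w\Big)^2.
$$
Also, $j_k<\tau\le j_{k+1}$ implies $x_k<p\tau-\ell\le x_{k+1}$. By (9) and (14), the calls between consecutive schedule points cost in total at most
$$
Np+\frac{2Nw}{R'}\,\mathbb E\Big(1+\frac{|p\tau-\ell|}w\Big)^2\le\frac{CNw}R.
$$
The extreme points are $x_{\pm(R'-1)}=\pm w(R'-1)$. By (9), (10), and (14), the first and final calls cost at most $CN\ell e^{-R'/16}$. This is at most $CNw/R$ by (7) and $R'\ge R/3$. ∎

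### A.3 Proof of Theorem 3

Use the environment of Section 5.2 and set
$$
\lambda=\Big\lfloor\frac{J\sqrt L}{72KD^{3/2}}\Big\rfloor,\qquad\zeta=2D^22^{-J}.
$$
With the constant in (2) large enough, $\lambda\ge c_\kappa Nw/(KD^2)$. Moreover, both $\lambda/(B+K\log(2NBD))$ and $N/D$ can be made larger than any prescribed function of $\kappa$. Since $J\ge\lambda$, we may assume
$$
\zeta+3D\,2^{B-\lambda}\le1/N.\tag{15}
$$

*Spread.* Given the past and the actions, (3) is a triangular bijection between $\xi_t$ and $o_t$. The surprisal of observer $i$ at frame $t$ is therefore $-\log P(\xi_t^i\mid\xi_{<t},\xi_t^{<i})$. Controllers have zero surprisal. For $L=1$, this proves constant entropy.

In general, an interval contains at most $D/L$ whole epochs and two partial ones. Whole epochs are i.i.d. Applying (5) to each piece and (6) to the whole epochs bounds the spread by $CLB\sqrt{D/L}=Cw$.

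*The law under random actions.* Write $\Gamma_t=(g_t,\omega_t,A_t)$. Since $v_t$ is uniform, the observation bits are i.i.d. fair bits, and the sequences $o$, $\Gamma$, and $(m,\xi)$ are independent. The observers' pairs $(o^i,z^i)$ are thus mutually independent and independent of $(\Gamma,m)$. Given the actions, controller latents are independent of everything else. We omit them from now on.

Let $Y_u$ be the last $m_u$ bits of $y_u$. Given $m$, the action at frame $u$ consists of $\Gamma_u$, $Y_u$, and independent fair bits.

Fix a call $\sigma$ in frame $t\ge D$, and put
$$
t_0=t-D,\qquad Z=(z_{<\sigma},o_{\le t_0}),\qquad Z'=(Z,z_\sigma).
$$
The observers remain independent given $Z$ or $Z'$. For $t_0\le s\le t$, define
$$
M(s)=\sum_{u=t_0+1}^sm_u,\qquad h(s)=-\log P(o_{\le s}\mid Z),\qquad h'(s)=-\log P(o_{\le s}\mid Z').
$$
The functions $h,h'$ are independent of $(\Gamma,m)$. Let $\phi(h,m)$ be the largest maximizer of $M(s)-h(s)$. We call it the *frontier*. Informally, it is the last frame that the predictor can decode. Put
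$$
\alpha=\phi(h,m+\lambda),\qquad\beta=\phi(h',m-\lambda),
$$
where the shift is applied to every $m_u$ in the window.

In the next two lemmas, $m$ is fixed and $Y=Y_{t_0+1:t}$. If $V$ determines indices $t_0\le r\le r'\le t$, define the entropy deficit
$$
\Delta(r,r'\mid V)=\mathbb E[M(r')-M(r)]-H(Y_{r+1:r'}\mid V,\Gamma).
$$
It is nonnegative and does not decrease when information is added to $V$.

**Lemma 5 (Collisions).** *If $(o,V)$ is independent of $\Gamma$, and $V$ determines $r,r'$ and $o_{\le r}$, then*
$$
\Delta(r,r'\mid V)\le\zeta+\mathbb E\log\sum_{s=r}^{r'}2^{M(s)-M(r)}P(o_{\le s}\mid V).
$$

*Proof.* Consider two observation sequences that first differ in frame $s+1\le r'$. Multiplying their difference in that frame by $A_{s+1}$ gives a one at the first differing position, followed by independent fair bits. Their values of $Y_{s+1}$ thus agree with probability at most $2^{-m_{s+1}}$.

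At each later frame $u\le r'$, the difference of the polynomials in (3) is nonzero and has degree less than $D$. It vanishes at $\omega_u$ with probability at most $D2^{-F}$. Otherwise, multiplication by $g_u$ makes the difference uniform. The values of $Y_u$ therefore agree with probability at most $2^{-m_u}(1+D2^{-J})$. Since the $\Gamma_u$ are independent, all checks agree with probability at most $2^{\zeta-M(r')+M(s)}$.

Apply this to $o$ and a conditionally independent copy given $V$, splitting according to their last frame of initial agreement. We obtain
$$
\mathbb E_\Gamma\big[2^{M(r')-M(r)}P(Y_{r+1:r'}\mid V,\Gamma)\big]\le2^\zeta\sum_{s=r}^{r'}2^{M(s)-M(r)}P(o_{\le s}\mid V).
$$
Jensen's inequality completes the proof. ∎

**Lemma 6 (Cost of advancing the frontier).**
$$
\mathrm{TC}(z_\sigma\mid Z,Y,\Gamma)\ge\lambda\,\mathbb E(\beta-\alpha)_+-4\log(D+1)-2.
$$

*Proof.* All entropies and mutual informations are conditional on $\Gamma$. Expanding the definition of total correlation gives
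$$
\mathrm{TC}(z\mid V,U)=\mathrm{TC}(z\mid V)+I(U;z\mid V)-\sum_iI(U;z^i\mid V).\tag{16}
$$
The index $\alpha$ is a function of $(o,Z)$ with at most $D+1$ values. Put $W=(Z,\alpha,Y_{\le\alpha})$. Applying (16) first with $U=\alpha$ and then with $U=Y_{>\alpha}$ gives
$$
\mathrm{TC}(z_\sigma\mid Z,Y)\ge I(Y_{>\alpha};z_\sigma\mid W)-\sum_iI(Y_{>\alpha};z^i_\sigma\mid W)-\log(D+1).\tag{17}
$$

*Individual information.* Put $V_i=(Z,\alpha,o_{\le\alpha},o^i_{\le t})$. The pair $(V_i,\Gamma)$ determines $W$, and $z^i_\sigma$ is independent of $Y$ given this pair. Hence both $I(Y_{>\alpha};z_\sigma^i\mid W)$ and $\Delta(\alpha,t\mid W)$ are at most $\Delta(\alpha,t\mid V_i)$.

Fix $r<s$. On the event $\alpha=r$, independence of the observers given $Z$ implies
$$
P(o_{\le s}\mid V_i)\le\frac{2^{h(r)-h(s)}}{P(o^i_{\le s}\mid Z,o^i_{\le r})\ \Pr(\alpha=r\mid Z,o_{\le r},o^i_{\le t})}.
$$
On the same event, the definition of $\alpha$ gives $M(s)-M(r)+h(r)-h(s)\le-\lambda(s-r)$. Taking the conditional expectation given $(Z,o_{\le r},o^i_{\le t})$ first, we find
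$$
\mathbb E\big[\mathbf 1_{\alpha=r}\,2^{M(s)-M(r)}P(o_{\le s}\mid V_i)\big]
\le2^{-\lambda(s-r)}\,\mathbb E\frac1{P(o^i_{\le s}\mid Z,o^i_{\le r})}\le2^{(B-\lambda)(s-r)}.
$$
Sum over $r<s$. Lemma 5, Jensen's inequality, and (15) give
$$
\Delta(\alpha,t\mid V_i)\le\zeta+\log(1+2D\,2^{B-\lambda})\le1/N.\tag{18}
$$

*Joint information.* By the chain rule,
$$
I(Y_{>\alpha};z_\sigma\mid W)=\Delta(t_0,t\mid Z',\alpha)-\Delta(t_0,\alpha\mid Z',\alpha)-\Delta(\alpha,t\mid W).\tag{19}
$$
Let $\Lambda_s=2^{M(s)}P(Y_{\le s}\mid Z',\Gamma)$. Since $(o_{\le s},\Gamma)$ determines $Y_{\le s}$, we have $\Lambda_s\ge2^{M(s)-h'(s)}$. Also $\mathbb E[\Lambda_s/\Lambda_t]\le1$, so $\mathbb E\log\max_s(\Lambda_s/\Lambda_t)\le\log(D+1)$. Therefore
$$
\Delta(t_0,t\mid Z',\alpha)\ge\mathbb E\log\Lambda_t\ge\mathbb E\max_{s\le t}[M(s)-h'(s)]-\log(D+1).
$$
Lemma 5 and the bound $P(o_{\le s}\mid Z',\alpha)\le2^{-h'(s)}/P(\alpha\mid Z')$ give
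$$
\Delta(t_0,\alpha\mid Z',\alpha)\le\mathbb E\max_{s\le\alpha}[M(s)-h'(s)]+2\log(D+1)+\zeta.
$$
By the definition of $\beta$, every $s$ satisfies $M(\beta)-h'(\beta)\ge M(s)-h'(s)+\lambda(\beta-s)$. The two maxima thus differ by at least $\lambda(\beta-\alpha)_+$. Substituting into (19), and then using (17) and (18), proves the lemma. ∎

We now average over $m$ and sum over the calls of frames $D,\ldots,T$.

*Old frames are nearly decodable.* Consider the last call of frame $t$, and write $\chi=h'(t_0+1)$. This is a sum of independent observer surprisals, each with second moment at most $CB^2$. Retention gives $\mathbb E\chi\le(1-\kappa)F$, whereas $m_{t_0+1}\ge(1-\kappa/2)F$. Chebyshev's inequality and the bound $(x-g)_+\le x^2/g$, with $g=\kappa F/2$, give
$$
\Pr(\chi>m_{t_0+1})\le C_\kappa/N,\qquad\mathbb E(\chi-m_{t_0+1})_+\le C_\kappa B.\tag{20}
$$
Applying Lemma 5 with $r=t_0$ and $r'=t_0+1$ yields
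$$
\begin{aligned}
H(o_{t_0+1}\mid Z',Y_{t_0+1},\Gamma,m)&=\mathbb E\chi-H(Y_{t_0+1}\mid Z',\Gamma,m)\\
&\le\zeta+\mathbb E\log\big(1+2^{\chi-m_{t_0+1}}\big)\le C_\kappa B.
\end{aligned}\tag{21}
$$

*Removing the extra conditioning.* Let $G_t=(m_{\le T},o_{\le t-D})$ and $\mathcal P_t=(z_{\le Kt},a_{\le t})$. Averaged over $m$, the left side of Lemma 6 equals $\mathrm{TC}(z_\sigma\mid z_{<\sigma},a_{\le t},G_t)$. Indeed, checks from frames up to $t_0$ are functions of $(\Gamma,o_{\le t_0})$.

By (16), removing $G_t$ from the conditioning loses at most $I(G_t;z_\sigma\mid z_{<\sigma},a_{\le t})$. Over frame $t$, these losses sum to at most $H(G_t\mid\mathcal P_{t-1})-H(G_t\mid\mathcal P_t)$. By (21), $H(G_{t+1}\mid\mathcal P_t)\le H(G_t\mid\mathcal P_t)+C_\kappa B$. The total loss therefore telescopes to at most
$$
H(m_{\le T})+C_\kappa BT\le T(\log F+C_\kappa B).\tag{22}
$$

*The frontier must advance.* The frontier starts at or before $D$ and ends at or after $T-D$. Within a frame, the frontier after one call equals the frontier before the next.

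Between frames $t$ and $t+1$, the new surprisal function is $h'(s)-\chi$ for $t_0+1\le s\le t$. Its next increment is $F>m_{t+1}$, so the new index $t+1$ is not a maximizer. If $\chi\le m_{t_0+1}$, the old frontier is at least $t_0+1$ and is unchanged. Otherwise it moves by at most $D$. By (20) and the size of $N/D$, the expected movement between frames is at most $1/4$. Hence
$$
\sum_\sigma\mathbb E[\phi(h',m)-\phi(h,m)]\ge\tfrac34T-2D.\tag{23}
$$

*Shifting the number of checks has little effect.* The square root of the probability vector of one $m_t$ has entries $\sqrt{2/J}\sin(\pi j/J)$. A unit shift changes it by at most $5/J$ in Euclidean norm, so a shift by $\lambda$ changes it by at most $5\lambda/J$. This distance bounds total variation, and its square is subadditive over independent coordinates.

A window meets at most $3D/L$ epochs. The laws of $m$ and $m\pm\lambda$ on the window therefore have total variation distance at most
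$$
\frac{9\lambda\sqrt{D/L}}J\le\frac1{8KD}.
$$
The frontier ranges over an interval of length $D$, and $h,h'$ are independent of $m$. Each shift thus changes its expectation by at most $1/(8K)$. With (23), this gives
$$
\sum_\sigma\mathbb E(\beta-\alpha)\ge\tfrac12T-2D.\tag{24}
$$

*Conclusion.* Combining (1), Lemma 6, (22), and (24), every predictor satisfies
$$
D_{\mathrm{KL}}(P_T^\pi\Vert Q_T^\pi)\ge\lambda\big(\tfrac12T-2D\big)-TK\big(4\log(D+1)+2\big)-T(\log F+C_\kappa B).
$$
Divide by $T$ and let $T\to\infty$. By (2), the last two terms contribute at most $\lambda/4$ per frame. Thus $\mathcal E^\pi\ge\lambda/4\ge c_\kappa Nw/(KD^2)$. ∎
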